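# A COMPARISON CRITERION AND SHARP GROWTH THRESHOLDS IN SEMIMARTINGALE MODELS OF STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**1.** Let $(\Omega,F,(F_t)_{t\ge0},\mathbf P)$ be a stochastic basis with the usual conditions. We study the procedure

$$X_t=X_0+\int_0^t\gamma_sR(X_{s-})\,da_s+\int_0^t\gamma_s\sigma(s,X_{s-})\,dm_s \tag{1}$$

for locating the root $0$ of a continuous function $R\colon R^d\to R^d$. Here $a$ is a predictable increasing process, $m$ is a locally square integrable martingale in $R^k$, $a_0=0$, $m_0=0$, and $\sigma$ is a predictable $(d\times k)$ matrix function. The gain $\gamma$ is positive and predictable, with $\int_0^t\gamma_s\,da_s<\infty$ for all $t$. Both $a$ and $m$ may jump, so discrete time is included. No moments of $X_0$ are required. We write $\|x\|$ and $(x,y)$ for the Euclidean norm and scalar product, and $\int_s^t$ for the integral over $(s,t]$.

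Melnikov and Rodkina [1, Theorem 1] treated continuous $a$ and $m$. They proved that $X_t\to0$ (a.s.) if $\int_0^\infty\gamma_s\,da_s=\infty$, if $(Cx,R(x))<0$ for $x\neq0$ and some positive definite $C$, and if the noise intensity is at most $c_tL((Cx,x))$. In their theorem $c_t\gamma_t^2$ is integrable and $L(u)$ grows like a finite product $u\ln u\ln\ln u\cdots$. Thus $\sigma$ may grow slightly faster than $\|x\|\ln^{1/2}\|x\|$.

The standard theorems in discrete time [2], [3], and the theorem of Lazrieva, Sharia and Toronjadze for equations with jumps [4], assume linear growth. See also [5] for a joint treatment of discrete and continuous time. The strongest general bounds known to us are the stochastic Bihari–LaSalle inequalities of Geiss [6], [7], which give boundedness under the Osgood condition $\int^\infty du/L(u)=\infty$. They involve the gain only through the integral of $c_t\gamma_t^2$. For faster growth, the general results we know either leave divergence as a possible outcome [8] or truncate the procedure [9].

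Our aim is to replace the growth condition of [1] by a criterion that takes the whole gain into account.

- Theorem 1 gives convergence whenever the solutions of one scalar equation without noise are bounded. When only some of them are, it bounds the probability of failure. It contains Theorem 1 of [1].
- Theorem 2 shows that this criterion is necessary for the class of procedures considered, provided that $d\ge2$, the data are nonrandom and $\gamma_t\Delta a_t$ is bounded.
- Theorem 3 finds the growth threshold, with its constant, for decreasing regularly varying Robbins–Monro gains in discrete time. For $\gamma_n=n^{-p}$, $1/2<p\le1$, the conditional root mean square of the observations may grow like $\kappa\|x\|\ln^p\|x\|$ for every $\kappa$ below an explicit $\kappa_p$, and for no larger $\kappa$. This is beyond the Osgood condition.
- Theorem 4 concerns autonomous diffusions with locally Lipschitz coefficients and the above sign condition on $R$. If the gain is a suitably chosen nonrandom step function, non-explosion can replace the growth condition.

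**2.** We first fix the notation for the main result. Let $V$ be a predictable increasing process, $V_0=0$, such that $da_t=\alpha_t\,dV_t$ and $d\langle m^i,m^j\rangle_t=\beta^{ij}_t\,dV_t$. For a symmetric positive definite matrix $C$ put $|x|=(Cx,x)^{1/2}$ and

$$q_t(x)=\gamma_t^2\big[\operatorname{tr}C\sigma(t,x)\beta_t\sigma^*(t,x)+\alpha_t\,\Delta a_t\,|R(x)|^2\big].$$

A solution of (1) is considered up to its explosion time $\zeta$. This means that there are stopping times $\tau_n\uparrow\zeta$, $\tau_n<\zeta$, such that (1) holds on each $[0,\tau_n]$ with the last term a locally square integrable martingale, and that $X$ is unbounded on $\{\zeta<\infty\}$. The statement $X_t\to0$ includes $\zeta=\infty$.

We call $g_t(u)=g_t(\omega,u)\ge0$, $u\ge0$, a *growth function* if it is predictable in $(t,\omega)$, continuous and nondecreasing in $u$, and $\int_0^tg_s(u)\,dV_s<\infty$ for all $t$ and $u$. For each $\omega$ and $z\geq0$ consider the equation

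$$u_t=z+\int_0^tu_{s-}\,g_s(u_{s-})\,dV_s. \tag{2}$$

Let $u^z_t\in[0,\infty]$ be its minimal solution, that is, the increasing limit of the successive approximations started from the constant $z$. It is measurable in $\omega$ and nondecreasing in $t$ and $z$. The *critical level* is

$$z^*=\sup\{z\ge0:\ \sup_tu_t^z<\infty\}.$$

**Theorem 1.** *Let $X$ be a solution of* (1). *Assume that*

(i) $\int_0^\infty\gamma_s\,da_s=\infty$ *a.s.;*

(ii) $(Cx,R(x))<0$ *for all* $x\ne0$;

(iii) *there are constants $\rho\ge0$, $0\le\theta<2$ and a growth function $g$ such that a.s., for all $t<\zeta$ and $x=X_{t-}$,*

$$q_t(x)+\theta\gamma_t\alpha_t(Cx,R(x))\le(\rho+|x|^2)\,g_t(\rho+|x|^2).$$

*Then $X_t\to0$ a.s. on the set $\{z^*=\infty\}$. Moreover, if $z^*\ge\lambda$ a.s. for a constant $\lambda>0$, then*

$$\mathbf P\{X_t\not\to0\mid F_0\}\le\frac{\rho+|X_0|^2}{\lambda}. \tag{3}$$

The proof rests on two lemmas.

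**Lemma 1.** *Fix $\omega$ and $z$. Write $u=u^z$ and $T=\sup\{t:u_t<\infty\}$.*

(1) *We have $T>0$, the function $u$ solves* (2) *on $[0,T)$, and $u_{T-}=\infty$ if $T<\infty$.*

(2) *Let $v\ge0$ be right continuous with left limits on $[0,\zeta)$. If $v_t\le z'+\int_0^tv_{s-}g_s(v_{s-})\,dV_s$ with $z'<z$, then $v\le u$ on $[0,\zeta)$.*

*Proof.* By monotone convergence, (2) holds at every $t$ with $u_{t-}<\infty$, and then $u_t<\infty$. If $u_t<\infty$, choose $\delta>0$ with

$$\int_t^{t+\delta}(u_t+1)\,g_s(u_t+1)\,dV_s\le1.$$

By induction all the approximations are at most $u_t+1$ on $[0,t+\delta]$. This proves the first part.

For the second part, let $\tau=\inf\{t:v_t>u_t\}$ and suppose that $\tau<\zeta\wedge T$. Then $v_{s-}\le u_{s-}$ for $s\le\tau$, so $u_\tau-v_\tau\ge z-z'>0$. This contradicts right continuity. ∎

Let $G$ be a predictable increasing process, $G_0=0$, and let $\mathcal E=1+\int\mathcal E_-\,dG$ be its Doléans exponential. Then $1\le\mathcal E\le e^G$ and $d(1/\mathcal E)=-dG/\mathcal E$. Integration by parts [10, I.4.49] shows that for semimartingales $U$ and $H$

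$$dU=U_-\,dG+dH\quad\text{implies}\quad d(U/\mathcal E)=dH/\mathcal E. \tag{4}$$

Division by $\mathcal E$ is a familiar device; see [3], [4, Section 1.1] and [11, Lemma 3.7]. The additional step in the next lemma is that a random multiple of $\mathcal E$ is a subsolution of (2).

**Lemma 2.** *Let $U\ge0$ satisfy, on $[0,\zeta)$,*

$$U_t=U_0+\int_0^tU_{s-}\,g_s(U_{s-})\,dV_s-K_t+M_t,$$

*where $K$ is an adapted increasing process, $M$ is a local martingale on each $[0,\tau_n]$, and $K_0=M_0=0$. Then there is an a.s. finite random variable $\xi$ with the following properties.*

(1) $\mathbf P\{\xi\ge\lambda\mid F_0\}\le U_0/\lambda$ *for all* $\lambda>0$.

(2) *A.s., $U_t\le u^z_t$ for all $z>\xi$ and $t<\zeta$.*

(3) *A.s. on $\{\xi<z^*\}$, both $U_t$ and $K_t$ have finite limits as $t\uparrow\zeta$.*

*Proof.* Take $G_t=\int_0^tg_s(U_{s-})\,dV_s$. By (4),

$$Z_t:=\frac{U_t}{\mathcal E_t}+\int_0^t\frac{dK_s}{\mathcal E_s}=U_0+\int_0^t\frac{dM_s}{\mathcal E_s}.$$

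Each stopped process $Z^{\tau_n}$ is a nonnegative local martingale. It is therefore a supermartingale on every set $\{U_0\le\text{const}\}$. The maximal and upcrossing inequalities hold uniformly in $n$. Hence $Z_t$ has a finite limit as $t\uparrow\zeta$, and $\xi=\sup_{t<\zeta}Z_t$ has the first property.

Put $v_t=\xi\mathcal E_t$. Then $U\le v$. Since $g$ is nondecreasing in $u$, we have, path by path,

$$v_t=\xi+\int_0^tv_{s-}\,g_s(U_{s-})\,dV_s\le\xi+\int_0^tv_{s-}\,g_s(v_{s-})\,dV_s.$$

Lemma 1 gives the second property.

On $\{\xi<z^*\}$ choose $z\in(\xi,z^*)$. Then $u^z$ is bounded, and

$$G_{\zeta-}\le\int_0^\infty g_s(u^z_{s-})\,dV_s\le\frac{u^z_\infty-z}{z}<\infty.$$

Thus $\mathcal E_{\zeta-}<\infty$. From $\int_0^tdK_s/\mathcal E_s\le\xi$ we obtain $K_{\zeta-}\le\xi\mathcal E_{\zeta-}<\infty$. Finally, $U=\mathcal E\,(Z-\int dK/\mathcal E)$ converges. ∎

*Proof of Theorem 1.* Denote the two integrals in (1) by $A$ and $N$, and put $U=\rho+|X|^2$. By Ito's formula,

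$$U_t=U_0+\int_0^t\big[2\gamma_s\alpha_s(CX_{s-},R(X_{s-}))+q_s(X_{s-})\big]\,dV_s+M_t,$$

where

$$M_t=2\int_0^t(CX_{s-},dN_s)+2\sum_{s\le t}(C\Delta A_s,\Delta N_s)+\operatorname{tr}C\big([N]_t-\langle N\rangle_t\big).$$

All three terms are local martingales on each $[0,\tau_n]$. For the second this follows from the predictability of $A$ [10, I.4.49]. By (ii) and (iii), $U$ has the form required in Lemma 2, with

$$dK_t\ge(2-\theta)\,\gamma_t\,\big|(CX_{t-},R(X_{t-}))\big|\,da_t. \tag{5}$$

Consider the set $\{\xi<z^*\}$. There, a.s., $X$ is bounded, so $\zeta=\infty$. Also $K_\infty<\infty$, and $|X_t|$ tends to a finite limit $l$. If $l>0$, then $X_{t-}$ eventually stays in the compact set $\{l/2\le|x|\le2l\}$, on which $(Cx,R(x))$ is bounded away from zero. Then (5) and (i) give $K_\infty=\infty$, which is impossible. Hence, a.s.,

$$\{\xi<z^*\}\subseteq\{X_t\to0\}.$$

Both assertions now follow from the finiteness of $\xi$ and its tail bound. ∎

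To recover Theorem 1 of [1], write its function as $L(u)=\text{const}\cdot(u+\rho)\ell(u+\rho)$. Here $\ell(u)$ is a product of positive iterated logarithms of $u\vee\rho$. Condition (iii) holds with $\theta=0$ and $g_t(u)=\text{const}\cdot c_t\gamma_t^2\ell(u)$. For $z>0$, equation (2) gives

$$\int_z^{u_t^z}\frac{dv}{v\ell(v)}\le\text{const}\int_0^\infty c_s\gamma_s^2\,dV_s<\infty.$$

The integral on the left diverges at infinity, so $z^*=\infty$.

**3.** We now turn to the converse. It uses rotational noise, a well-known means of destabilization (see, for example, [12]).

**Theorem 2.** *Let $d\ge2$. Let $a$, $V$, $\gamma$ and the growth function $g$ be nonrandom, with* (i) *fulfilled and $\sup_t\gamma_t\Delta a_t<\infty$. Suppose that $z^*<\infty$, and let $\|x_0\|^2>z^*$.*

*Then there are a Lipschitz function $R$, a function $\sigma$ and a scalar martingale $m$ with $\langle m\rangle=V$ having the following properties. Conditions* (ii) *and* (iii) *hold for all $x$ with $C=I$, $\rho=0$, $\theta=1$. Equation* (1) *has a solution with $X_0=x_0$ for which $\|X_t\|\to\infty$ a.s. as $t\uparrow\zeta$.*

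For such data, therefore, all the procedures satisfying (i)–(iii) converge if and only if $z^*=\infty$.

*Proof.* Fix a plane through $0$ and $x_0$. Let $J$ be the rotation by a right angle in this plane, extended by zero on its orthogonal complement. Let $V^c$ be the continuous part of $V$, and put

$$m_t=W_{V^c_t}+\sum_{s\le t}\varepsilon_s(\Delta V_s)^{1/2}.$$

Here $W$ is a Wiener process and the $\varepsilon_s$ are independent symmetric signs, independent of $W$. Then $[m]=\langle m\rangle=V$.

Write $r_0=\|x_0\|^2$. Choose $z>z^*$ and $\varepsilon\in(0,1)$ with $(1-\varepsilon)r_0>z$. Let $u=u^z$ and $T\le\infty$ be as in Lemma 1. Since $u_t\to\infty$ as $t\uparrow T$, the numbers

$$\mu_j=\int_{(0,T)}I_{\{j\le u_{s-}<j+1\}}\,\gamma_s\,da_s,\qquad j=0,1,\dots,$$

are finite. Choose $h(j)>0$ such that

$$h(j+1)\le h(j)/2,\qquad h(j)\mu_j\le2^{-j-2}\varepsilon,\qquad h(0)\sup_t\gamma_t\Delta a_t\le1,$$

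and extend $h$ to $[0,\infty)$ by linear interpolation. Then $h$ decreases, and

$$2\int_{(0,T)}\gamma_s\,h(u_{s-})\,da_s\le\varepsilon. \tag{6}$$

With the convention $u_{t-}=\infty$ for $t\ge T$, define

$$R(x)=-h(\|x\|^2)\,x,\qquad \sigma(t,x)=\gamma_t^{-1}\,g_t\big(\|x\|^2\wedge u_{t-}\big)^{1/2}Jx.$$

The geometric decay of $h$ makes $R$ Lipschitz, and (ii) is clear. Condition (iii) holds with $\theta=1$ because

$$\gamma_t^2\alpha_t\Delta a_t\|R(x)\|^2\le-\gamma_t\alpha_t(x,R(x)).$$

Put $k_t=g_t(u_{t-})$ and consider on $[0,T)$ the equation

$$dX_t=\gamma_tR(X_{t-})\,da_t+k_t^{1/2}JX_{t-}\,dm_t,\qquad X_0=x_0.$$

It is an equation with Lipschitz coefficients driven by the semimartingales $\int\gamma\,da$ and $\int k^{1/2}dm$. So it has a unique solution [13, Chapter V], which stays in the chosen plane. It remains to show that $r_t=\|X_t\|^2\ge u_t$, for then $X$ solves (1) with $\zeta=T$.

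Since $(x,Jx)=0$ and $[m]=V$, Ito's formula gives

$$dr_t=r_{t-}(k_t\,dV_t-dB_t),\qquad dB_t=\gamma_th(r_{t-})\big(2-\gamma_th(r_{t-})\Delta a_t\big)\,da_t.$$

Here $0\le dB_t\le2\gamma_th(r_{t-})\,da_t$. Let $\mathcal E$ be the Doléans exponential of $\int k\,dV$, so that $u=z\mathcal E$. By (4),

$$\frac{r_t}{\mathcal E_t}=r_0-\int_0^t\frac{r_{s-}}{\mathcal E_s}\,dB_s.$$

This shows first that $r_t\le r_0\mathcal E_t$, and then that $r_t\ge r_0(1-B_t)\mathcal E_t$.

Suppose that $\tau=\inf\{t:r_t<u_t\}<T$. Then $r_{s-}\ge u_{s-}$ for $s\le\tau$, and (6) gives $B_\tau\le\varepsilon$. Hence $r_\tau\ge(1-\varepsilon)r_0\mathcal E_\tau>u_\tau$, in contradiction with right continuity. ∎

**4.** In discrete time the criterion can be evaluated for the usual gains. Consider

$$X_n=X_{n-1}+\gamma(n)Y_n,\qquad \mathbf E(Y_n\mid F_{n-1})=R(X_{n-1}),\qquad \mathbf E(|Y_n|^2\mid F_{n-1})\le S(|X_{n-1}|)^2, \tag{7}$$

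where $S$ is nonrandom and bounded on bounded sets. This is (1) with $a_t=V_t=[t]$, $\sigma=I$ and $m_t=\sum_{n\le t}(Y_n-R(X_{n-1}))$. In this case

$$q_n(X_{n-1})=\gamma(n)^2\,\mathbf E(|Y_n|^2\mid F_{n-1}).$$

Let $\gamma(t)$, $t\ge0$, be positive, continuous and nonincreasing, with $\sum\gamma(n)=\infty$ and $\sum\gamma(n)^2<\infty$. Suppose that it varies regularly with index $-p$, where $1/2\le p\le1$; that is, $\gamma(wt)/\gamma(t)\to w^{-p}$ as $t\to\infty$ for every $w>0$. Put

$$\kappa=\limsup_{r\to\infty}\frac{S(r)\,\gamma(\ln r)}{r},\qquad \kappa_p=\inf_{w>0}\frac{(e^{2w}-1)^{1/2}}{w^p}.$$

In particular, $\kappa_{1/2}=\sqrt2$ and $\kappa_1=2.485\ldots$

**Theorem 3.** *Let $\gamma$ be as above.*

(1) *If* (ii) *holds and $\kappa<\kappa_p$, then $X_n\to0$ a.s. for every $X_0$.*

(2) *For every $b>\kappa_p$ and $d\ge1$ there is a procedure* (7) *with $C=I$, $R(x)=-x$ and $\kappa=b$ for which $\|X_n\|\to\infty$ a.s.*

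(3) *If $\gamma(t)=\min(1,t^{-p})$ with $p>1/2$, and $d\ge2$, there is also a divergent procedure* (7) *satisfying* (ii) *with $\kappa=\kappa_p$.*

For $b>0$ introduce the growth function

$$g_n(u)=b^2\gamma(n)^2\big/\gamma\big(\tfrac12\ln^+u\big)^2. \tag{8}$$

For $z\ge1$, the substitution $y_n=\frac12\ln u_n^z$ turns (2) into

$$y_n=y_{n-1}+f_n(y_{n-1}/n),\qquad f_n(w)=\tfrac12\ln\Big(1+\frac{b^2\gamma(n)^2}{\gamma(wn)^2}\Big). \tag{9}$$

Each $f_n$ is nondecreasing.

**Lemma 3.** *If $b<\kappa_p$, every solution of* (9) *with $y_0\ge0$ is bounded.*

*Proof.* We first show that $y_n=o(n)$. We use two standard facts on regular variation [14, Theorems 1.5.2 and 1.5.6]. The convergence $\gamma(n)/\gamma(wn)\to w^p$ is uniform on compact subsets of $(0,\infty)$. Also, for large $n$ we have $\gamma(n)/\gamma(wn)\le2w^2$ for all $w\ge1$.

By the second fact there is $H>1$ such that $f_n(w)\le w/2$ for all $w\ge H$ and large $n$. Fix $\varepsilon\in(0,1)$. On $[\varepsilon,H]$ the functions $f_n$ converge uniformly to $\frac12\ln(1+b^2w^{2p})$, which is less than $w$ because $b<\kappa_p$. So there is $\delta\in(0,1)$ such that

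$$f_n(w)\le(1-\delta)w\qquad\text{for all }w\ge\varepsilon\text{ and large }n.$$

Put $w_n=\max(\varepsilon,y_{n-1}/n)$. For large $n$, (9) gives $y_n\le(n+1-\delta)w_n$, and thus

$$w_{n+1}\le\max\Big(\varepsilon,\ \Big(1-\frac{\delta}{n+1}\Big)w_n\Big).$$

The infinite product of the factors $1-\delta/(n+1)$ is zero, so $w_n=\varepsilon$ eventually. As $\varepsilon$ is arbitrary, $y_n=o(n)$.

Now let $Q(y)=\int_y^\infty\gamma(s)^2ds$. Monotonicity of $\gamma$ and the inequality $\ln(1+x)\le x$ give

$$Q(y_{n-1})-Q(y_n)\le\gamma(y_{n-1})^2(y_n-y_{n-1})\le\tfrac12b^2\gamma(n)^2.$$

Suppose that $y_n\to\infty$. Summing over the indices greater than $n$, we get $Q(y_n)\le\frac12b^2Q(n)$. On the other hand, for every $\varepsilon\in(0,1)$ and large $n$,

$$Q(y_n)\ge Q(\varepsilon n)=\varepsilon\int_n^\infty\gamma(\varepsilon s)^2ds\sim\varepsilon^{1-2p}Q(n).$$

Hence $\varepsilon^{1-2p}\le b^2/2$. For $p>1/2$ this fails when $\varepsilon$ is small. For $p=1/2$ it fails because $b^2<\kappa_{1/2}^2=2$. ∎

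*Proof of Theorem 3.* (1) Choose $b\in(\kappa,\kappa_p)$ and $r_1\ge1$ such that $S(r)\le br/\gamma(\ln r)$ for $r\ge r_1$. Take $\rho\ge1$ with $b^2\rho\ge\gamma(0)^2\sup_{r\le r_1}S(r)^2$. Then for all $r\geq0$

$$S(r)^2\le b^2(\rho+r^2)\big/\gamma\big(\tfrac12\ln(\rho+r^2)\big)^2.$$

So (iii) holds with $\theta=0$ and the function (8). By Lemma 3, $z^*=\infty$, and Theorem 1 applies.

(2) It suffices to take $d=1$, since the procedure can be placed on a coordinate axis. Put $s(r)=br/\gamma(\ln^+r)$ and, for $r_0>0$, define positive numbers $r_n$ by

$$r_n^2=(1-\gamma(n))^2r_{n-1}^2+\gamma(n)^2s(r_{n-1})^2.$$

Let $X_0=r_0$, and let $X_n=\pm r_n$ with conditional probabilities $\frac12\big(1\pm(1-\gamma(n))X_{n-1}/r_n\big)$. Then $Y_n=(X_n-X_{n-1})/\gamma(n)$ has conditional mean $-X_{n-1}$ and conditional variance $s(r_{n-1})^2$. Thus (7) holds with $S(r)^2=r^2+s(r)^2$, and $\kappa=b$.

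Choose $w>0$ with $1+b^2w^{2p}>e^{2w}$. There is $n_0$ such that

$$(1-\gamma(n))^2+b^2\gamma(n)^2/\gamma(wn)^2\ge e^{2w}\qquad\text{for }n>n_0.$$

For these $n$, the inequality $\ln r_{n-1}\ge wn$ implies $\ln r_n\ge w(n+1)$. Since $r_n\ge b\gamma(n)r_{n-1}/\gamma(0)$ for all $n$, we have $\ln r_{n_0}\ge w(n_0+1)$ if $r_0$ is large enough. Then $r_n\to\infty$.

(3) For $p>1/2$ the infimum defining $\kappa_p$ is attained at some $w>0$. Take $b=\kappa_p$ in (8). As $\gamma(n)/\gamma(wn)\ge w^p$, we have $f_n(w)\ge w$ for all $n\geq1$. So $y_0\ge w$ implies $y_n\ge w(n+1)$, and $z^*<\infty$. Theorem 2 yields a divergent procedure. By its construction, this procedure satisfies (7) with $S(r)^2=h(0)^2r^2+s(r)^2$, and so $\kappa=\kappa_p$. ∎

**5.** We return to continuous time and apply the estimate (3) to the diffusion model

$$dX_t=\gamma_t\big(R(X_t)\,dt+\sigma(X_t)\,dW_t\big), \tag{10}$$

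where $W$ is a $k$-dimensional Wiener process. A *step gain* is a positive nonrandom nonincreasing function which tends to zero and is constant on intervals $(t_j,t_{j+1}]$, where $0=t_0<t_1<\dots$ and $t_j\to\infty$.

The idea of lowering the gain fast enough to catch every trajectory appears in [15] for a scalar cubic recursion. There the gain is then frozen at a time that depends on the trajectory. Our gain is fixed in advance.

**Theorem 4.** *Let $R$ and $\sigma$ be locally Lipschitz, and let* (ii) *hold. The following statements are equivalent.*

(a) *There are arbitrarily small constants $c>0$ such that, for $\gamma\equiv c$, the solution of* (10) *from every initial point a.s. does not explode.*

(b) *There is a step gain with $\int_0^\infty\gamma_t\,dt=\infty$ and $\int_0^\infty\gamma_t^2\,dt<\infty$ such that $X_t\to0$ a.s. for every initial time and every initial point.*

*Proof.* Call $c$ admissible if it has the property in (a).

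Assume (b), and let $c$ be the value of the gain on $(t_j,t_{j+1}]$. The diffusion with constant gain $c$ survives for the time $t_{j+1}-t_j$ from every point. By the Markov property it never explodes. This gives (a).

Assume (a). For an admissible constant gain and fixed $t$, put

$$\phi_n(x)=\mathbf P_x\Big\{\sup_{s\le t}|X_s|\ge n\Big\}.$$

This function is unchanged if the coefficients are modified outside $\{|x|\le n\}$ so as to be globally Lipschitz. The modified solution is continuous in $x$, in probability and uniformly on $[0,t]$. The event in question is a closed set of paths, so $\phi_n$ is upper semicontinuous. Since $\phi_n\downarrow0$, Dini's theorem shows that the convergence is uniform on compact sets. By the Markov property, solutions started in a compact set therefore remain uniformly bounded in probability over any finite succession of bounded intervals with admissible constant gains. This holds uniformly in the initial time.

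Choose a continuous nondecreasing $\ell\ge1$ with $\operatorname{tr}C\sigma(x)\sigma^*(x)\le\ell(|x|^2)$. Then (iii) holds with $\rho=1$, $\theta=0$ and $g_t(u)=\gamma_t^2\ell(u)$.

We define admissible values $c_j$ of the gain by induction, always taking $t_{j+1}=t_j+1/c_j$. Start with any admissible $c_0$. Once the gain is defined up to $t_j$, choose $B_j\ge1$ such that

$$\mathbf P\{1+|X_{t_j}|^2>B_j\}\le1/j$$

for every solution started at a time $s\le t_j$ from a point with $|x|\le j$. Then choose an admissible $c_j\le c_{j-1}/2$ with

$$2c_j\,(jB_j+1)\,\ell(jB_j+1)\le1. \tag{11}$$

The interval $(t_j,t_{j+1}]$ contributes $1$ to $\int\gamma_t\,dt$ and $c_j$ to $\int\gamma_t^2\,dt$. Hence the first integral diverges, and $\int_{t_j}^\infty\gamma_t^2\,dt\le2c_j$.

Consider (2) on $[t_j,\infty)$ with $z=jB_j$. By (11), its successive approximations never exceed $jB_j+1$. So its critical level is at least $jB_j$. Fix an initial time and point, and apply (3) from the time $t_j$. For all large $j$ we obtain

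$$\mathbf P\{X_t\not\to0\}\le\frac1j+\frac{B_j}{jB_j}=\frac2j.$$

Letting $j\to\infty$ proves (b). ∎

**6. Example 1.** For the gain $1/n$, Theorem 3 gives a.s. convergence from every initial point under (ii) and

$$\mathbf E(|Y_n|^2\mid F_{n-1})\le\text{const}+6\,|X_{n-1}|^2\ln^2(1+|X_{n-1}|).$$

Since $\kappa_1^2=6.176\ldots$, the statement becomes false if $6$ is replaced by $6.2$.

**Example 2.** The right-hand side of (3) cannot be multiplied by an absolute constant less than one. Take $d=2$, $C=I$, $\rho=0$, $R(x)=-x$, $\gamma=1$, $V_t=t$ and a scalar Wiener process $m$. Let $0<\|X_0\|^2<\lambda$ with $X_0$ nonrandom, and let $\theta\in(0,2)$, $T>0$. Put $g_t(u)=u/\lambda$ for $T<t\le T+1$ and $g_t=0$ otherwise. Then $z^*=\lambda$.

Let $\tau$ be the first time at which $\|X_0\|^2\exp(2\theta^{1/2}m_t-(2+\theta)t)$ reaches $\lambda$. Define

$$(\alpha_t,\sigma(t,x))=\begin{cases}(1,\ \theta^{1/2}x),&t\le\tau\wedge T,\\ (0,\ 0),&\tau\wedge T<t\le T,\\ (0,\ \lambda^{-1/2}\|x\|Jx),&T<t\le T+1,\\ (1,\ 0),&t>T+1.\end{cases}$$

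Conditions (i)–(iii) hold. On $\{\tau\le T\}$ we have $\|X_T\|^2=\lambda$, and the solution explodes at the time $T+1$. As $T\to\infty$, the probability of this event tends to $(\|X_0\|^2/\lambda)^{1/2+1/\theta}$. The exponent tends to $1$ as $\theta\uparrow2$.

**Example 3.** In Theorem 4 the gain cannot be chosen arbitrarily. Write $x=(y,v)\in R^2\times R$, and take

$$R(x)=-x,\qquad\sigma(x)=\chi(v\|y\|^2)\,\|y\|\,(Jy,0).$$

Here $\chi$ is smooth, vanishes outside $(1/2,2)$, and $\chi(1)=1$. For $r=\|y\|^2$, equation (10) gives

$$v'=-\gamma v,\qquad r'=r\big(-2\gamma+\gamma^2\chi^2(vr)\,r\big).$$

If $v_0\le0$, the noise never acts. If $v_0>0$, then $v_tr_t\le\max(2,v_0r_0)$. So there is no explosion for any constant gain. Theorem 4 thus provides a gain with convergence from every point, although $\sigma$ has quadratic growth. For $\gamma_t=1/(1+t)$, however, the initial values $v_0=1/3$, $r_0=3$ give $r_t=3(1+t)$.

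**Remark 1.** Let $V$ be continuous and $g_t(u)=c_t\ell(u)$, with $\ell>0$ and $0<\int_0^\infty c_t\,dV_t<\infty$. Separation of variables shows that $z^*=\infty$ exactly when $\int^\infty du/(u\ell(u))=\infty$. In this case, if $u\ell(u)$ is convex and continuously differentiable, the boundedness underlying Theorem 1 and (3) can also be obtained from Geiss's inequality [6, Theorem 3.1(b)].

Theorem 1 goes further in two ways. The function $g$ need not be a product, and (2) retains the jumps of $V$. The jumps are what make Theorem 3 possible. By Theorem 2, the growth allowed there can cause divergence for a continuous nonrandom $V$ when $d\ge2$. So no bound that depends on the gains only through $\sum\gamma(n)^2$, and is valid for all $V$, can yield Theorem 3.

**Remark 2.** Necessity of $z^*=\infty$ is proved only for the data described in Theorem 2. The restriction $d\ge2$ cannot simply be dropped: for the continuous one-dimensional model, Theorem 2 of [1] needs no growth condition. Our results do not contain that theorem. Note also that the gain in Theorem 4 depends on $R$ and $\sigma$, through $\ell$, the admissible constants and the bounds $B_j$.

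## References

[1] MELNIKOV, A.V., and A.E. RODKINA: Consistent statistical estimation in semimartingale models of stochastic approximation. - Ann. Acad. Sci. Fenn. Ser. A I Math. 17, 1992, 85–91.

[2] GLADYSHEV, E.G.: On stochastic approximation. - Theory Probab. Appl. 10, 1965, 275–278.

[3] ROBBINS, H., and D. SIEGMUND: A convergence theorem for non negative almost supermartingales and some applications. - In Optimizing Methods in Statistics, Academic Press, New York, 1971, 233–257.

[4] LAZRIEVA, N., T. SHARIA, and T. TORONJADZE: Semimartingale stochastic approximation procedure and recursive estimation. - arXiv:0705.1794.

[5] VALKEILA, E., and A.V. MELNIKOV: Martingale models of stochastic approximation and their convergence. - Teor. Veroyatnost. i Primenen. 44, 1999, 278–311 (Russian).

[6] GEISS, S.: Sharp convex generalizations of stochastic Gronwall inequalities. - arXiv:2112.05047.

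[7] GEISS, S.: Concave and other generalizations of stochastic Gronwall inequalities. - arXiv:2204.06042.

[8] PATEL, V., S. ZHANG, and B. TIAN: Global convergence and stability of stochastic gradient descent. - arXiv:2110.01663.

[9] SHARIA, T.: Truncated stochastic approximation with moving bounds: convergence. - arXiv:1101.0031.

[10] JACOD, J., and A.N. SHIRYAEV: Limit theorems for stochastic processes. - Second edition, Springer, Berlin, 2003.

[11] XIE, L., and X. ZHANG: Ergodicity of stochastic differential equations with jumps and singular coefficients. - Ann. Inst. H. Poincaré Probab. Statist. 56, 2020, 175–229.

[12] APPLEBY, J.A.D., X. MAO, and A. RODKINA: Stabilization and destabilization of nonlinear differential equations by noise. - IEEE Trans. Automat. Control 53, 2008, 683–691.

[13] PROTTER, P.E.: Stochastic integration and differential equations. - Second edition, Springer, Berlin, 2004.

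[14] BINGHAM, N.H., C.M. GOLDIE, and J.L. TEUGELS: Regular variation. - Cambridge University Press, Cambridge, 1987.

[15] BACCAS, R., C. KELLY, and A. RODKINA: On cubic difference equations with variable coefficients and fading stochastic perturbations. - arXiv:1802.01350.
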